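# A Short Proof of Uniform Convergence Rates for Kernel Averages of Heterogeneous Mixing Data, under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kristensen (2008, Theorem 1) gives a uniform convergence rate for kernel averages of heterogeneous, strongly mixing data that may depend on a parameter. We show that the theorem is false as stated, already for i.i.d. data, and give a short proof of a corrected version. Without a parameter, under the original conditions on the data (with one misprint corrected), the rate holds on all of $\mathbb R^d$ if $\log n/(n^\theta h^d)\to0$ for some $\theta<1-2(s+\beta)/(s(\beta+1))$. Here $s$ is the number of moments and $\beta$ is the mixing exponent. This threshold cannot be raised. With a parameter, we find the corresponding threshold assuming joint mixing in the parameter and moment bounds on suprema over it. Examples show that neither assumption can simply be dropped.

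**Keywords:** Kernel estimation; uniform convergence; strong mixing; maximal inequality.

**JEL Classification:** C14, C32.

## 1 Motivation and Main Results

Semiparametric arguments often require a kernel average to be close to its mean at all points and parameter values at once. Two standard references are Hansen (2008), for stationary mixing data, and Kristensen (2008), for heterogeneous, parameter-dependent arrays. We refer throughout to the working paper version of the latter.

Their proofs add up the mixing errors of an exponential inequality over a grid, so the grid must be kept small. This calls for a dominating kernel, auxiliary averages of the derivatives, a balancing of exponents, and a separate argument for large $x$. We use instead an elementary maximal inequality in which any polynomial grid size costs only an arbitrarily small power of $n$. A crude grid then suffices, and all four devices disappear.

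Kristensen's theorem cannot be proved as printed, because it is false. We prove its conclusion, with the same rate and the same growing parameter sets, under corrected conditions. The results are stated in this section. Section 2 gives the counterexamples, and Section 3 the proofs.

Let $(Y_{n,i}(\gamma),X_{n,i}(\gamma))\in\mathbb R\times\mathbb R^d$, $i\le n$, be a triangular array indexed by $\gamma\in\Gamma\subseteq\mathbb R^k$, where $k=0$ means that there is no parameter. For $d_n\ge1$ put $\Gamma_n=\{\gamma\in\Gamma:\|\gamma\|\le d_n\}$, and define

$$\hat\Psi(x;\gamma)=\frac1{nh^d}\sum_{i=1}^nY_{n,i}(\gamma)K\Big(\frac{X_{n,i}(\gamma)-x}{h}\Big),\qquad a_n=\sqrt{\frac{\log n}{nh^d}},$$

$$\Delta_n=\sup_{x\in\mathbb R^d}\sup_{\gamma\in\Gamma_n}\big|\hat\Psi(x;\gamma)-E\hat\Psi(x;\gamma)\big|.$$

Under its conditions (A.1)–(A.6), Kristensen's theorem asserts that $\Delta_n=O_P(d_n^\lambda a_n)$ if $d_n=O(\sqrt{\log n}\,n^{1/(2q)})$ and $\log n/(n^{\theta_K}h^d)\to0$, where

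$$\theta_K=\frac{\beta-1-\bar d-\bar d/q-(1+\beta)/(s-1)}{\beta+3-\bar d-(1+\beta)/(s-1)},\qquad \bar d=d+k.$$

This is its part (ii). Part (i) omits two tail conditions and restricts $x$ to a growing ball.

Write $\alpha(\mathcal G,\mathcal H)=\sup_{G\in\mathcal G,H\in\mathcal H}|P(G\cap H)-P(G)P(H)|$. Let $f_{n,i}$ and $f_{n,ij}$ be the densities of $X_{n,i}(\gamma)$ and $(X_{n,i}(\gamma),X_{n,j}(\gamma))$. We fix $s>2$ and impose the following conditions, with constants independent of $n,i,j,\gamma$.

**B.1** The σ-fields generated by $\{(Y_{n,i}(\gamma),X_{n,i}(\gamma)):\gamma\in\Gamma\}$ for $i\le j$ and for $i\ge j+l$ have coefficient $\alpha\le Al^{-\beta}$, where $\beta\ge(2s-2)/(s-2)$.

**B.2** $Y_{n,i}$ and $X_{n,i}$ are differentiable on the convex hull of $\Gamma$. There are random variables $\bar Y_{n,i}\ge|Y_{n,i}(\gamma)|$ on $\Gamma_n$, and $L_{n,i}\ge\|\dot Y_{n,i}(\gamma)\|+|Y_{n,i}(\gamma)|\,\|\dot X_{n,i}(\gamma)\|$ on the convex hull of $\Gamma_n$, such that for some $c>0$ and all large $n$,

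$$E\bar Y_{n,i}^s\le D_n^s,\qquad 1\le D_n\le n^c,\qquad EL_{n,i}\le n^c.$$

**B.3** For some $\lambda\ge0$ and $M\ge1$, all $x,y$, and $|i-j|\ge M$,

$$\big(1+E[|Y_{n,i}(\gamma)|^s\mid X_{n,i}(\gamma)=x]\big)f_{n,i}(x;\gamma)\le B(1+\|\gamma\|^\lambda),$$

$$E[|Y_{n,i}(\gamma)Y_{n,j}(\gamma)|\mid X_{n,i}(\gamma)=x,X_{n,j}(\gamma)=y]\,f_{n,ij}(x,y;\gamma)\le B(1+\|\gamma\|^\lambda).$$

**B.4** $K$ is integrable and Lipschitz, and $|K|\le\bar K$.

Condition B.3 is Kristensen's (A.4) for $Y$ alone. His Eq. (1) omits the power $s$, which his proof uses, and we treat this as a misprint. Our bound on $\beta$ follows from his (A.3), and B.4 from his (A.6.1). We need neither his tail conditions nor his density conditions on the derivatives.

For $k=0$, therefore, nothing has been added. For $k\ge1$, B.1 and B.2 concern all $\gamma$ simultaneously, whereas his conditions concern one $\gamma$ at a time.

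**Theorem 1** *Assume B.2–B.4, $d_n\le n^c$ and $h\ge n^{-c}$. Let $p=s(\beta+1)/(s+\beta)$ and $\varepsilon>0$.*

*(i) Under B.1,*

$$\Delta_n=O_P\Big(d_n^\lambda a_n+\frac{D_n\,n^{1/p+\varepsilon}}{nh^d}\Big).$$

*(ii) If B.1 holds only for each $\gamma$ separately, and $\omega:=k(1+3c)<\beta$, the same bound holds with $1/p$ replaced by $1/p+\omega/(\beta+1)$.*

If the supremum of $|Y_{n,i}|$ over each unit ball has a uniformly bounded $s$th moment, covering $\Gamma_n$ by such balls gives $D_n=O(d_n^{k/s})$. This leads to the corrected form of Kristensen's theorem, which treats both of its parts at once.

**Corollary 2** *Assume B.1–B.4 with $D_n=O(d_n^{k/s})$, and let $d_n=O(\sqrt{\log n}\,n^{1/(2q)})$ for some $q>0$. If $\log n/(n^\theta h^d)\to0$ for some*

$$\theta<\theta^*:=1-\frac2p-\frac{(k/s-\lambda)^+}{q},$$

*then $\Delta_n=O_P(d_n^\lambda a_n)$.*

**Remark 3**

1. Under the conditions of Corollary 2 on the data, Kristensen's whole bandwidth range is recovered when $\theta_K<\theta^*$. For bounded $Y$, as in density estimation, this can always be arranged by taking $s$ large. When $\theta_K>\theta^*$, his assertion is false (Proposition 4).
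2. We do not settle the boundary case $\theta=\theta^*$. If $k\ge1$ and the data are mixing only for each $\gamma$ separately, we obtain only Theorem 1(ii), and we do not claim that it is optimal. Its loss relative to part (i) vanishes under geometric mixing, where $\beta$ is arbitrary.
3. Suppose that $\Gamma=\mathbb R^k$, $k<s$, and the data are continuously differentiable in $\gamma$. If the $s$th moments of $Y$, $\dot Y$ and $Y\dot X$ are bounded uniformly in $n,i,\gamma$, then B.2 and the condition on $D_n$ can be omitted from Corollary 2.

The closest later results that we know are Vogt (2012, Theorem 4.1), for locally stationary data on compact sets, and Matsuoka and Torrent (2026, Theorem 1), for a fixed design. Both adapt Hansen's argument. Their exponents depend on the dimension and tend to $1-2/s$ as $\beta\to\infty$. The latter paper also places suprema over $\gamma$ inside the expectation. The limit $1-2/s$ is familiar for independent data (Einmahl and Mason, 2005), and $p$ is the exponent in the Fuk–Nagaev inequality for mixing sequences (Rio, 2017, Chapter 6).

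Our maximal inequality, Lemma 7, combines four known ideas:

- the exponential supermartingale of Freedman (1975);
- the level-doubling argument of Hoffmann-Jørgensen (1974);
- the min-wise hashing of Broder (1997);
- the fact that strong mixing controls inner products in any dimension (Dehling, 1983).

We do not know an earlier source for the combination.

## 2 Two Examples

The first example concerns the bandwidth. Kristensen's proof bounds the expected truncation error at each $(x,\gamma)$ and infers a bound on its supremum. This step fails even for i.i.d. data.

Let $d=1$, $k=0$ and $K(0)\ne0$. Let $X_i$ be uniform on $[0,1]$, and let $Y_i$ be symmetric and independent of $X_i$, with $P(|Y_i|>y)=y^{-5}$ for $y\ge1$. His conditions hold with $s=4$, $\beta=29$ and $q=1$. Then $\theta_K=16/21$, so $h=n^{-3/4}$ is allowed.

With probability at least $1-1/e$, the largest $|Y_i|$ exceeds $n^{1/5}$. Given everything else, one of the two signs of that $Y_i$ yields $nh|\hat\Psi(X_i)|\ge|K(0)Y_i|$. Since $E\hat\Psi=0$, we have $\Delta_n\ge|K(0)|n^{-1/20}$ with probability at least $(1-1/e)/2$. The asserted rate is $n^{-1/8}\sqrt{\log n}$. The same example applies to Hansen (2008, Theorem 2).

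Replacing the single large observation by a run of them gives the exact threshold.

**Proposition 4** *Fix $d,k,s,\beta,q,\lambda$ as in Corollary 2, a kernel $K\not\equiv0$ satisfying B.4, and $\theta>\max(\theta^*,0)$. There are an array and sequences $h,d_n$ satisfying $\log n/(n^\theta h^d)\to0$ and all the other conditions of Corollary 2, for which $\Delta_n\ne O_P(d_n^\lambda a_n)$. The array satisfies Kristensen's mixing, moment and density bounds, and the failure occurs on a fixed bounded set of $x$.*

The second example concerns the parameter. Conditions imposed at one $\gamma$ at a time cannot detect a narrow spike at a random location.

**Proposition 5** *Let $k>s$, $\Gamma_n=\Gamma=[0,1]^k$, $h\to0$ and $nh^d\to\infty$. Let $K\ge0$ satisfy B.4, with $K(0)>0$. There are two arrays satisfying B.3 and Kristensen's mixing, moment and density bounds, for which $\Delta_n\ne o_P(1)$:*

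*(a) one is independent over $i$, so that B.1 holds;*

*(b) the other satisfies B.2 with $D_n=1$.*

## 3 Proofs and Lemmas

We drop the index $n$ from the data, and $C$ denotes constants independent of $n$. If $\xi$ and $\zeta$ are measurable with respect to σ-fields with coefficient $\alpha$, then (Hall and Heyde, 1980, Theorem A.5 and Corollary A.2)

$$|\mathrm{Cov}(\xi,\zeta)|\le4\alpha\|\xi\|_\infty\|\zeta\|_\infty,\qquad|\mathrm{Cov}(\xi,\zeta)|\le8\alpha^{1-2/s}\|\xi\|_s\|\zeta\|_s.\tag{1}$$

For $t=(x,\gamma)$ and a truncation level $T$, put

$$g_i(t)=Y_i(\gamma)K\Big(\frac{X_i(\gamma)-x}{h}\Big),\qquad\tilde g_i(t)=g_i(t)\mathbb I\{|Y_i(\gamma)|\le T\}.$$

The first lemma is the usual variance bound, as in Hansen (2008, Theorem 1).

**Lemma 6** *Assume B.3, B.4, and B.1 for each $\gamma$ separately. Then $\mathrm{Var}\sum_{i\in I}\tilde g_i(t)\le C|I|d_n^{2\lambda}h^d$, uniformly in $t\in\mathbb R^d\times\Gamma_n$, $T$ and $I\subseteq\{1,\dots,n\}$.*

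**Proof.** A change of variables gives $E|g_i|^u\le Cd_n^\lambda h^d$ for $u=1,2,s$, and $E|g_ig_j|\le Cd_n^\lambda h^{2d}$ for $|i-j|\ge M$. So covariances at lags below $M$ are at most $Cd_n^\lambda h^d$ in absolute value. Let $\kappa=2-2/s$, so that $1<\kappa\le\beta(1-2/s)$. By these bounds and (1), a covariance at lag $l\ge M$ is at most

$$Cd_n^{2\lambda}\min\{h^{2d},\,l^{-\kappa}h^{2d/s}\}=Cd_n^{2\lambda}h^{2d}\min\{1,(lh^d)^{-\kappa}\}.$$

Comparison with an integral bounds the sum over $l$ by $Cd_n^{2\lambda}h^d$. ∎

In the second lemma, the size $N$ of the problem enters only through a logarithm and an arbitrarily small power.

**Lemma 7** *Let $\mathcal T$ be countable, and let $U_j=(U_j(t))_{t\in\mathcal T}$, $j\le r$, have mean zero and $|U_j(t)|\le1$. Suppose that $\alpha(\sigma(U_1,\dots,U_j),\sigma(U_{j+1},\dots,U_r))\le\alpha$ for all $j$, and that for some $\ell,N\ge1$,*

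$$\sup_t\sum_jEU_j(t)^2\le\ell,\qquad\sum_t\sum_jE|U_j(t)|\le N.$$

*Put $\pi=(2e^{-\ell}+20r\alpha)(1+\log(1+N))$. Then for every integer $J\ge1$,*

$$P\Big(\sup_t\Big|\sum_jU_j(t)\Big|>2^{J+3}\ell\Big)\le(N\pi^J)^{1/(J+1)}.$$

**Proof.** For $z\ge6\ell$, let $\mathcal A_z(u,v)$ be the set of $t$ such that $|\sum_{j\in I}U_j(t)|>z$ for some interval $I\subseteq[u,v]$. Write $\mathcal A_z=\mathcal A_z(1,r)$. By Markov's inequality, $E|\mathcal A_z|\le N$. We show that this set shrinks by a factor $\pi$, on average, each time the level doubles.

*Step 1: one point.* Fix $t$. Let $V_j=U_j(t)+U_j(t)^2$, and let $E_j$ denote expectation given $U_1,\dots,U_{j-1}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_{j\le u}(U_j(t)-E_jV_j)$ is a nonnegative supermartingale starting at 1. It therefore exceeds $e^\ell$ at some time with probability at most $e^{-\ell}$.

Let $R=\sum_j|E_jV_j-EV_j|$. Applying (1) to $V_j$ and the sign of $E_jV_j-EV_j$ gives $P(R>1)\le ER\le8r\alpha$. Outside these two events, every partial sum of the $U_j(t)$ is at most $\ell+\sum_jEV_j+1\le3\ell$. The same argument applies to $-U_j$, so

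$$P(t\in\mathcal A_z)\le\pi_0:=2e^{-\ell}+16r\alpha.\tag{2}$$

*Step 2: doubling the level.* With $0/0=0$, we claim that

$$E\big[\,|\mathcal A_{2z+1}|/|\mathcal A_z|\,\big]\le\pi.\tag{3}$$

Give the points of $\mathcal T$ i.i.d. uniform labels, independent of the $U_j$. For a finite set, let $\min$ denote its point with the lowest label, and put $\min\emptyset=*$. The left side of (3) equals $P(\min\mathcal A_z\in\mathcal A_{2z+1})$. Define

$$\xi_j=\begin{cases}\min\mathcal A_z(1,j)&\text{if this point is not in }\mathcal A_z(1,j-1),\\ *&\text{otherwise,}\end{cases}\qquad\zeta_j=\min\mathcal A_z(j+1,r).$$

Suppose that $t=\min\mathcal A_z$ lies in $\mathcal A_{2z+1}$, and let $j$ be the first index with $t\in\mathcal A_z(1,j)$. Take an interval whose sum exceeds $2z+1$ in absolute value. Its part before $j$ contributes at most $z$, and the term $j$ at most 1. Hence $t\in\mathcal A_z(j+1,r)$. As $t$ has the lowest label in $\mathcal A_z$, it follows that $\xi_j=\zeta_j=t$. The left side of (3) is thus at most $\sum_jP(\xi_j=\zeta_j\ne*)$.

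Let $P'$ denote probability given the labels. Under $P'$, $\xi_j$ depends only on $U_1,\dots,U_j$, and $\zeta_j$ only on $U_{j+1},\dots,U_r$. For fixed signs $e_t=\pm1$, with $e_*=0$, (1) gives $\mathrm{Cov}'(e_{\xi_j},e_{\zeta_j})\le4\alpha$. Averaging over independent fair signs and then using (2), we obtain

$$P'(\xi_j=\zeta_j\ne*)\le4\alpha+\sum_tP'(\xi_j=t)P'(\zeta_j=t)\le4\alpha+\pi_0P'(\xi_j\ne*).$$

Finally, with $n_j=|\mathcal A_z(1,j)|$, the harmonic sum bound and Jensen's inequality give

$$\sum_jP(\xi_j\ne*)=E\sum_j\frac{n_j-n_{j-1}}{n_j}\le E[1+\log(1+n_r)]\le1+\log(1+N).$$

Taking expectations in the previous display and summing over $j$ proves (3).

*Step 3: iteration.* Let $z_0=6\ell$ and $z_i=2z_{i-1}+1$, so that $z_J\le2^{J+3}\ell$. Put $Q_i=|\mathcal A_{z_i}|/|\mathcal A_{z_{i-1}}|$. Then $|\mathcal A_{z_J}|=|\mathcal A_{z_0}|Q_1\cdots Q_J$. By Hölder's inequality and (3),

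$$P(\mathcal A_{z_J}\ne\emptyset)\le E|\mathcal A_{z_J}|^{1/(J+1)}\le(N\pi^J)^{1/(J+1)}.\qquad∎$$

**Proof of Theorem 1.** Set $\omega=0$ in part (i). We may take $\varepsilon<1-(1+\omega)/(\beta+1)$. With $S(t)=\sum_i(g_i(t)-Eg_i(t))$, we have $nh^d\Delta_n=\sup_t|S(t)|$.

*Grid.* Let $\delta=n^{-1-2c}$. Choose a $\delta$-net $\Gamma'\subseteq\Gamma_n$ with at most $(3d_n/\delta)^k=O(n^{k(1+3c)})$ points, and partition $\mathbb R^d$ into cubes of side $h\delta$. For each $\gamma\in\Gamma'$ and each cube, pick a point $x$ at which $\sum_iE|g_i(x,\gamma)|$ is at most its average over the cube. Let $\mathcal T$ be the countable set of these pairs. Since $\int|g_i(x,\gamma)|\,dx=|Y_i(\gamma)|h^d\int|K|$,

$$\sum_{t\in\mathcal T}\sum_iE|g_i(t)|\le|\Gamma'|\,\delta^{-d}nD_n\int|K|\le n^C.\tag{4}$$

By B.2, B.4 and the mean value inequality, moving any $t$ to a neighbouring grid point changes $g_i$ by at most $C\delta(\bar Y_i+L_i+L_i/h)$. The sum of these bounds has expectation $O(1)$. So restricting $t$ to $\mathcal T$ changes $\sup|S|$ by $O_P(1)$.

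*Truncation.* Put

$$m=\lceil n^{(1+\omega)/(\beta+1)+\varepsilon}\rceil\le n,\qquad T=D_n(n/m)^{1/s}.$$

Then

$$E\sum_i\sup_t|g_i-\tilde g_i|\le\bar K\sum_iE\bar Y_i\mathbb I\{\bar Y_i>T\}\le\bar KnD_n^sT^{1-s}=\bar KmT.$$

So replacing $g_i$ by $\tilde g_i$ changes $\sup|S|$ by $O_P(mT)$.

*Blocks.* Cut $1,\dots,n$ into consecutive blocks of length $m$, the last possibly shorter. We treat the odd-numbered blocks, and the even-numbered ones are handled identically. Let $U_j(t)$ be the centred sum of $\tilde g_i(t)$ over the $j$th odd block, divided by

$$b=C\big(mT+d_n^\lambda\sqrt{nh^d/\log n}\,\big).$$

For $C$ large, Lemma 6 and (4) verify the boundedness and moment conditions of Lemma 7 with $\ell=(1+\omega)\log n$ and $N$ a fixed power of $n$. Moreover, $r\le2n/m$ and we can take $\alpha=Am^{-\beta}$. Hence $\pi=O(n^{-\omega-\varepsilon})$, and we can fix $J$ so large that $(N\pi^J)^{1/(J+1)}=o(n^{-\omega})$.

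In part (i), apply Lemma 7 to $\mathcal T$. In part (ii), apply it to each of the $O(n^\omega)$ subsets of $\mathcal T$ with $\gamma$ fixed, and add the probabilities. In both cases,

$$\sup_t|S(t)|=O_P(b\log n)=O_P\big(d_n^\lambda\sqrt{nh^d\log n}+mT\log n\big).$$

Since $mT=D_nn^{1/s}m^{1-1/s}$ and $1/p=1/s+(1-1/s)/(\beta+1)$, the last term is $O(D_nn^{1/p+\omega/(\beta+1)+\varepsilon})$. Dividing by $nh^d$ completes the proof. ∎

**Proof of Corollary 2.** In Theorem 1(i), the ratio of the second term to the first is $O(n^{2\varepsilon-(\theta^*-\theta)/2})$. Take $\varepsilon$ small. ∎

**Proof of Remark 3.3.** For $k<s$, Morrey's inequality (Evans, 2010, Section 5.6) states that a Lipschitz function $u$ on a ball satisfies $|u(\gamma)-u(\gamma')|\le C\|\nabla u\|_{L^s}\|\gamma-\gamma'\|^{1-k/s}$. Applied to $Y_i$ on unit balls, it gives $D_n=O(d_n^{k/s})$. Applied to $g_i(x,\cdot)$ on $\Gamma_n$, it gives a Hölder constant $C(1+1/h)L_i$ for all $x$. Here $L_i$ is the $L^s(\Gamma_n)$ norm of $\|\dot Y_i\|+|Y_i|\|\dot X_i\|$, so $EL_i=O(d_n^{k/s})$. The proof of Theorem 1(i) now applies with $\delta^{s/(s-k)}$ in place of $\delta$. ∎

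In the last two proofs, $\phi:\mathbb R^k\to[0,1]$ is smooth and compactly supported, with $\phi(0)=1$.

**Proof of Proposition 4.** Let $\eta_0=(1-2/s)\beta/(\beta+1)$, which exceeds $\max(\theta^*,0)$. Choose $\eta$ with $\max(\theta^*,0)<\eta<\min(\theta,\eta_0)$, and let $h=n^{-\eta/d}$. Take $\Gamma=\mathbb R^k$, with $d_n=n^{1/(2q)}$ if $\lambda<k/s$ and $d_n=1$ otherwise. Put

$$m=\lfloor n^{1/(\beta+1)}\rfloor,\qquad r=\lfloor n/m\rfloor,\qquad T=(rd_n^k)^{1/s}.$$

Choose $u_0$ and $\rho>0$ such that $K(u_0)\neq0$ and $K(u)/K(u_0)\ge1/2$ on $u_0+[0,\rho]^d$.

Form $r$ independent blocks of length $m$, each of which is *special* with probability $1/r$. In a special block, put

$$X_i=V+\rho hW_i,\qquad Y_i(\gamma)=T\phi(\gamma-G),$$

where $V$ and the $W_i$ are uniform on $[0,1]^d$, $G$ is uniform on $\Gamma_n$, and all are independent. All other observations are independent, with $Y_i=0$ and $X_i$ uniform on $[0,1]^d$.

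The mixing coefficient vanishes at lags $l\ge m$. At smaller lags only one block straddles the gap, and it is special with probability $1/r$. So the coefficient is at most $3/r\le6l^{-\beta}$.

Next, $E\sup_\gamma|Y_i|^s\le d_n^k$, the derivative $\dot Y_i$ is bounded by $CT$, and $\dot X_i=0$. At a fixed $\gamma$, both $Y_i$ and $\dot Y_i$ vanish outside an event of probability $O(T^{-s})$. Given the type of the block, the density of $X_i$ is at most 1. This yields the one-point bounds, and the two-point bounds across blocks. Within a special block, $(X_i,X_j)$ has density at most $(\rho h)^{-d}$, so the two-point bounds there are $O(T^{2-s}h^{-d})=O(n^{\eta-\eta_0})$. The tail condition (A.5) follows because the $X_i$ are bounded.

With probability tending to $1/e$, exactly one block is special. On this event, $nh^d|\hat\Psi(V-hu_0;G)|\ge mT|K(u_0)|/2$. On the other hand, $nh^d|E\hat\Psi|=O(nh^dT/r)=o(mT)$ uniformly. Since $mT$ is of order $d_n^{k/s}n^{1/p}$, on this event $\Delta_n/(d_n^\lambda a_n)$ is at least of order $n^{(\eta-\theta^*)/2}/\sqrt{\log n}$, which diverges. ∎

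**Proof of Proposition 5.** Let the $X_i$ be i.i.d. uniform on $[0,1]^d$. Let the $G_i$ be uniform on $\Gamma$ and independent of all the $X_j$. Put

$$Y_i(\gamma)=H\phi\big((\gamma-G_i)/w\big),\qquad w\to0,\quad1\le H\le w^{1-k/s}.$$

For each $\gamma$, we have $E|Y_i|^s+E\|\dot Y_i\|^s\le C(H/w)^sw^k\le C$. Because the $Y_i$ are independent of the $X_j$, all the moment and density bounds follow. Also $|E\hat\Psi|\le CHw^k\to0$ uniformly.

(a) Take the $G_i$ independent and $H=w^{1-k/s}=n$. Then $\hat\Psi(X_1;G_1)\ge K(0)/h^d\to\infty$.

(b) Take all $G_i$ equal to a single $G$, with $H=1$ and $w=n^{-\beta}$. For fixed $\gamma$, the data equal the i.i.d. sequence $(0,X_i)$ outside an event of probability $O(w^k)$. Their mixing coefficients are therefore $O(n^{-\beta})$, and B.2 holds with $D_n=1$. But $\hat\Psi(x;G)$ is the ordinary kernel density estimator, which tends in probability to $\int K>0$ at interior points of $[0,1]^d$. ∎
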